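# Uplink–Downlink Thresholds and Minimum Energy of Few-Round Federated Tensor PCA, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) spends energy on both the uplink and the downlink. Bits are usually divided between the two by minimizing the convergence bound of one algorithm, which does not reveal how many bits the task itself requires. In this work, we answer that question for a standard non-convex task, tensor principal component analysis (PCA) of order $k\ge3$ in dimension $d$. Each of polynomially many clients holds one noisy tensor of signal strength $\lambda\le1$ and uploads $b$ bits, while the server broadcasts $D$ bits. We allow arbitrary encoders and unlimited computation, with $\mathrm{polylog}(d)$ rounds and $b,D\le d\,\mathrm{polylog}(d)$. For every such pair $(b,D)$, we determine the number $n$ of clients that is necessary and sufficient for learning, up to polylogarithmic factors. The main new ingredient is a downlink barrier: what the server learns early in training is too thinly spread to be summarized in a short broadcast. The threshold also gives the minimum energy per client. For $k=3$ and equal prices on the two links, this energy falls first as $1/n$, then only as $n^{-1/3}$, and finally as $1/n$ again. A sign-voting algorithm with logarithmically many rounds attains these limits.

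## I. Introduction

### A. Background

An FL client pays for every bit that it sends or receives. Qu, Song and Tsui [1] therefore proposed to design the two links together under one energy budget. Their scheme, FedAQ, minimizes an upper bound on the error of quantized local SGD. It uses fewer uplink bits and more downlink bits as training proceeds.

Behind this design lies a question that no upper bound can settle: **which pairs of uplink and downlink budgets allow a non-convex model to be learned at all?** The two links are coupled. Clients can compute informative messages only if the broadcast points them in a good direction, and the server can find such a direction only from their messages.

We study this coupling in tensor PCA [2], a basic model of learning a hidden feature from a nearly flat initial landscape.

### B. Related Works

*Bidirectional Compression:* Adaptive bit-lengths were studied for the uplink in [3] and for both links in [1]. Recent bidirectional methods include [4], [5]. Downlink lower bounds for non-convex optimization were given in [6] and, for identically distributed clients, in [7]. Those bounds concern sparsifying compressors and zero-respecting algorithms on worst-case losses. They do not cover arbitrary encodings.

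*Estimation with a Limited Uplink:* Lower bounds for arbitrary encoders follow from data processing [8] or Fisher information [9]. Separations between interactive and non-interactive protocols appear in [10], [11]. The closest work is that of Dudeja and Hsu [12]. For tensor PCA with $\lambda\asymp1$, they show that about $d^{\lceil(k+1)/2\rceil}$ uplink bits are needed in total, which is tight for even $k$. Their bound allows any number of rounds and a free downlink, so it does not address what the downlink must carry.

*Techniques:* Tracking the growth of information across rounds is an idea from query lower bounds for PCA [13] and ridge bandits [14]. We use the Hermite expansion of a client's likelihood as in [12], the conditional-mean formula for a quantized score [9], and the passage from Fisher information to entropy by a log-Sobolev inequality [15]. That a short description of a weak observation retains little information goes back at least to [16]. Our algorithm combines partial traces [17] and Gaussian smoothing [18] with majority voting on signs [19].

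### C. Contributions and Organization

All results assume $k\ge3$, $\lambda\le1$, polynomially many clients, a common broadcast, polylogarithmically many rounds, and budgets of at most $d\,\mathrm{polylog}(d)$ bits. They are tight up to polylogarithmic factors.

- **Joint threshold.** We determine the required number of clients for every pair $(b,D)$. To our knowledge, no matching two-link bound was known for this model.
- **Downlink barrier.** We bound the information in a broadcast by much less than its length. For example, when $k=3$ and $n\lambda^2\approx d^{3/2}$, a broadcast of $d^{3/4}$ fully informative bits would suffice. We prove that nearly $d$ bits must be sent. The proof splits the score of the transcript into a part that is small in every direction and a part that is small in total.
- **Minimum energy.** At equal prices, there is a polynomially wide range of network sizes in which the energy per client falls only as $n^{-1/k}$.

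Section II defines the model. Section III gives the converse, the threshold and the algorithm. Section IV treats one link at a time, and Section V concludes. The technical proofs are in the Appendix.

**Notations.** Table I lists the main symbols. Vectors and tensors carry the Euclidean norm, and linear maps carry the operator norm. The notation $\tilde\Theta$ hides powers of $\log d$.

**Table I. Key notations.**

| Notation | Definition | Notation | Definition |
|---|---|---|---|
| $d$ | Model dimension | $k$ | Tensor order |
| $n$ | Number of clients | $N=n\lambda^2$ | Pooled signal-to-noise ratio |
| $m$ | Round index | $K$ | Number of rounds |
| $b$ | Total uplink bits per client | $D$ | Total broadcast bits |
| $e_1$ | Energy per sent bit | $e_2$ | Energy per received bit |

## II. System Model

### A. Federated Learning

The unknown feature $\theta$ is uniform on the unit sphere of $\mathbb R^d$. Client $i$ stores

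$$Y_i=\lambda\theta^{\otimes k}+Z_i,$$

where the tensors $Z_i$ have independent $\mathcal N(0,1)$ entries. The server has no data. The local loss of a unit vector $\mathbf w$ is $f_i(\mathbf w)=-\langle Y_i,\mathbf w^{\otimes k}\rangle$, whose mean is $-\lambda\langle\mathbf w,\theta\rangle^k$.

Training *succeeds* if the server outputs a unit vector $\hat{\mathbf w}$ with $\langle\hat{\mathbf w},\theta\rangle^2\ge1/2$. A shared random rotation makes a worst-case $\theta$ equivalent to a uniform one.

### B. Quantization Model

In round $m=1,\dots,K$, the server broadcasts a binary string that depends on all earlier uplink messages. Each client then replies with a possibly empty string that depends on its data and all broadcasts so far.

These maps are arbitrary and may use shared or private randomness. Message lengths may be adaptive, and clients may reuse their data in every round. Local training, error feedback and range-based quantization are all allowed.

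### C. FL with Joint Uplink and Downlink Budgets

A protocol has budgets $(b,D)$ if, in every execution, each client sends at most $b$ bits and the server broadcasts at most $D$ bits, summed over all rounds. With the per-bit prices of [1], its energy budget per client is

$$E=e_1b+e_2D.$$

## III. Theoretical Analysis and Design

We first bound the progress of any protocol. We then derive the joint threshold and the minimum energy, and give an algorithm that attains them.

### A. Convergence Analysis

Fix $k\ge3$ and $\nu\ge2$, and let $d\to\infty$. Constants $c,C>0$ depend only on $k$ and $\nu$.

**Assumption 1** *(Weak clients).* $0<\lambda\le1$ and $n\le d^\nu$.

**Assumption 2** *(Few rounds).* $K\le(\log d)^\nu$.

**Assumption 3** *(Quantized regime).* The budgets are integers with $1\le b,D\le d(\log d)^\nu$.

For $y\ge1$, define

$$g(y)=\max_{\substack{1\le\ell\le k\\ \ell\equiv k\ (\mathrm{mod}\ 2)}}\frac{y^{\ell-1}}{d^{(k+\ell)/2}}=\begin{cases}y^{k-1}d^{-k},&y\ge\sqrt d,\\ d^{-(k+1)/2},&y\le\sqrt d,\ k\text{ odd},\\ y\,d^{-k/2-1},&y\le\sqrt d,\ k\text{ even}.\end{cases}\tag{1}$$

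Informally, one uplink bit carries $\lambda^2g(y)$ bits of information about $\theta$ when its sender already knows $y$ bits about $\theta$. Note that

$$g(y)\ge y\,d^{-k/2-1},\quad\text{with equality at }y=\sqrt d.\tag{2}$$

Thus the level $y=\sqrt d$ is a bottleneck of training. The effective budget for crossing it turns out to be

$$\beta=\min\{b,\ \max\{D,\ b/\sqrt d\}\}.$$

**Theorem 1.** *(Limits on the progress of any protocol) Under Assumptions 1–3, there is $\Lambda_1=(\log d)^C$ such that every protocol with budgets $(b,D)$ satisfies the following with probability $1-o(1)$.*

*(a) If $N\beta\le d^{k/2+1}/\Lambda_1$, then*
$$d\langle\hat{\mathbf w},\theta\rangle^2\le\Lambda_1\big(\sqrt d+Nb\,d^{-(k+1)/2}\big).$$

*(b) If $b(D/d)^k\le1/\Lambda_1$, then*
$$d\langle\hat{\mathbf w},\theta\rangle^2\le\Lambda_1\big(1+Nb\,g(D)\big).$$

*Proof.* See the Appendix.

Part (b) reflects the length of the broadcast. Part (a) is the barrier. Its proof shows that the broadcasts together reveal only about $\sqrt d$ bits about $\theta$, even when they are much longer than that and the server knows much more.

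### B. Joint Uplink and Downlink Bit Allocation

Define

$$N^*(b,D)=\max\left\{\frac{d^{k/2+1}}{\beta},\ \frac{d}{b\,g(D)}\right\}.\tag{3}$$

The first term is the cost of crossing the bottleneck. The second is the cost of learning all $d$ coordinates from clients that have heard only $D$ bits.

**Theorem 2.** *(Joint threshold) Under Assumptions 1–3, there is $\Lambda=(\log d)^C$ such that:*

*(i) If $N\le N^*(b,D)/\Lambda$, every protocol with budgets $(b,D)$ succeeds with probability $o(1)$.*

*(ii) If $N\ge\Lambda N^*(b,D)$, Algorithm 1 respects these budgets, uses at most $\lceil\log d\rceil$ rounds, and succeeds with probability $1-o(1)$.*

*Proof.* Part (ii) is proved in Appendix E. For (i), take $\Lambda\ge4\Lambda_1^2$.

Suppose first that $N\beta\le d^{k/2+1}/(4\Lambda_1)$. Since $b\le\sqrt d\,\beta$, Theorem 1(a) gives $d\langle\hat{\mathbf w},\theta\rangle^2\le\Lambda_1\sqrt d+d/4<d/2$.

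Otherwise the second term attains the maximum in (3), so $Nb\,g(D)\le d/\Lambda$. Dividing by the lower bound on $N\beta$ gives

$$b\,g(D)\le\beta\,d^{-k/2}/\Lambda_1.\tag{4}$$

We check the hypothesis of Theorem 1(b). It is immediate if $D\le\sqrt d$. If $D>\sqrt d$, then (4) and $\beta\le b$ give $D^2\le D^{k-1}\le d^{k/2}$. When $\beta\le D$, (4) then yields

$$b(D/d)^k=Db\,g(D)\le D^2d^{-k/2}/\Lambda_1\le1/\Lambda_1.$$

When $\beta>D$, we have $D<b/\sqrt d\le\sqrt d(\log d)^\nu$, and the hypothesis is again immediate. Theorem 1(b) now gives $d\langle\hat{\mathbf w},\theta\rangle^2\le\Lambda_1(1+d/\Lambda)<d/2$. ∎

Let $E^*$ be the least energy budget with which a protocol satisfying Assumptions 1–3 succeeds with probability at least $1/2$. Let

$$\mathcal E(N)=\min\{e_1b+e_2D:\ N^*(b,D)\le N\},$$

where $(b,D)$ ranges over Assumption 3 and $\min\emptyset=\infty$.

**Corollary 1.** *(Minimum energy) Under Assumptions 1–3, for all prices,*
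$$\mathcal E(\Lambda N)\le E^*\le\mathcal E(N/\Lambda).$$
*If $e_1=e_2=1$ and $N\ge\Lambda d^{k/2}$, then $E^*=\tilde\Theta(E_0)$, where*

$$E_0=\max\left\{1,\ \frac{d^{k/2+1}}N,\ \min_{\substack{1\le\ell\le k\\ \ell\equiv k\ (\mathrm{mod}\ 2)}}\Big(\frac{d^{(k+\ell)/2+1}}{N}\Big)^{1/\ell}\right\}.\tag{5}$$

*Proof.* The first claim restates Theorem 2. For the second, put $F(x)=N^*(x,x)$. Then $F(tx)\le F(x)/t$ for $t\ge1$, $F(d)=d^{k/2}$, and $E_0$ is the least $x\ge1$ with $F(x)\le N$. Hence $b=D=\min\{d,\lceil\Lambda E_0\rceil\}$ suffices.

Conversely, if $b+D\le E_0/\Lambda$, then $E_0>1$ and $F(E_0)=N$. Thus $N^*(b,D)\ge F(E_0/\Lambda)\ge\Lambda N$, and learning fails. ∎

Table II evaluates (5) for $k=3$. For general $k$, the term $(d^{k+1}/N)^{1/k}$ is dominant when $d^{k/2+1-k/(2k-2)}\le N\le d^{k/2+1}$.

**Table II. Minimum energy for $k=3$ and $e_1=e_2=1$, up to polylogarithmic factors.**

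| Range of $N$ | Energy per client | Main cost |
|---|---|---|
| $d^{3/2}$ to $d^{7/4}$ | $d^{5/2}/N$ | Crossing the bottleneck |
| $d^{7/4}$ to $d^{5/2}$ | $(d^4/N)^{1/3}$ | Finishing with a short broadcast |
| $d^{5/2}$ to $d^3$ | $d^3/N$ | One upload with no broadcast |

### C. Algorithm

The algorithm directs the uplink at a block of coordinates small enough to be broadcast. Replace $b$ and $D$ by $\min\{b,d\}$ and $\min\{D,d\}$, which changes $N^*$ by a polylogarithmic factor. Put

$$L=\lceil(\log d)^{\nu+2}\rceil.$$

Take $K=1$ if $D\le L^4$, or if $k$ is odd and $D\le\sqrt d$. Otherwise take $K=\lceil\log d\rceil$. With $D'=\lfloor D/K\rfloor$ and $y_1=1$, set

$$(y_{m+1},b_m)=\begin{cases}(\min\{L^2y_m,D'\},\ \min\{b,D'\}),&m<K,\\ (d,\ b),&m=K,\end{cases}$$

$$s_m=\max\{b_m,y_{m+1}\},\qquad n_m=\left\lceil\frac{L^k\,y_{m+1}}{\lambda^2b_m\,g(y_m)}\right\rceil.\tag{6}$$

Below, $\mathbf e_j$ is the $j$-th coordinate vector and $I$ is the $d\times d$ identity matrix.

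**Algorithm 1: Block sign voting**

Start with $v_1=\mathbf e_1$. For $m=1,\dots,K$:

1. If $m>1$, the server broadcasts the $s_{m-1}$ signs that define $v_m$.
2. A new group of $n_m$ clients is assigned the coordinates $1,\dots,s_m$ cyclically, with $b_m$ distinct coordinates per client.
3. Let $\ell$ attain the maximum in (1) at $y_m$. For each assigned coordinate $j$, client $i$ sends the sign of
$$G_{ij}=d^{-(k-\ell)/4}\big\langle Y_i,\ I^{\otimes(k-\ell)/2}\otimes v_m^{\otimes(\ell-1)}\otimes\mathbf e_j\big\rangle.$$
4. Let $t_m$ be the largest odd integer not exceeding $n_mb_m/s_m$. The server takes the majority $\sigma_j$ of $t_m$ votes for each $j\le s_m$, and sets $v_{m+1}=s_m^{-1/2}\sum_{j\le s_m}\sigma_j\mathbf e_j$.

Output $\hat{\mathbf w}=v_{K+1}$.

The broadcast lengths never decrease. Between the bottleneck and the last round, the uplink traffic $n_mb_m=\tilde\Theta\big(d^k/(\lambda^2y_m^{k-2})\big)$ falls as $y_m$ grows. In that stage the schedule has the shape advocated in [1]. We do not claim that every near-optimal protocol has this shape.

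## IV. Special Cases Analysis

We now give one link a full bit per coordinate and compress the other. Assumptions 1–3 remain in force.

### A. Uplink-only Compression

For $D=d$ and $b\le d$, (3) becomes

$$N^*(b,d)=d^{k/2+1}/b.$$

For even $k$, this agrees with [12]. For odd $k$, it exceeds the bound of [12] by a factor $\sqrt d$, although [12] allows more rounds and an unlimited downlink.

### B. Downlink-only Compression

For $b=d$ and $D\le d$, (1)–(3) give

$$N^*(d,D)=\begin{cases}d^{k/2+1}/D,&k\text{ even},\\ d^{k/2+1}/\max\{D,\sqrt d\},&k\text{ odd}.\end{cases}$$

For even $k$, the two links obey the same law: compressing either one by some factor multiplies the required number of clients by that factor. For odd $k$, a broadcast shorter than $\sqrt d$ bits gives at most a polylogarithmic gain over no broadcast.

The second term of (3) alone does not predict this. At $k=3$ and $N\approx d^{3/2}$, it permits $D\approx d^{3/4}$, whereas the barrier forces $D\approx d$.

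## V. Conclusion

We determined, up to polylogarithmic factors, the joint uplink and downlink threshold and the minimum energy of federated tensor PCA under Assumptions 1–3. The downlink is limited both by its length and by the server's inability to summarize weak information. The analysis leaves open polynomially many rounds, personalized downlink messages, stronger clients, and uplink budgets far above $d$.

## Appendix

We first set up notation and state four lemmas. We then combine them to prove Theorem 1, and prove the lemmas afterwards.

Recall that $L=\lceil(\log d)^{\nu+2}\rceil$, so $K\log d=o(L)$ and $b,D\le dL$. An event is *negligible* if its probability is at most $e^{-cL}$. A union of $d^{O(1)}$ negligible events is negligible.

**Standard facts.** Let $\gamma$ be the standard Gaussian measure and $\mathrm{He}_j$ the $j$-th Hermite (Wick) tensor. Square brackets denote contraction in specified slots. We use the following facts [20]–[22].

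- **(F1)** For $\xi\sim\gamma$ and $p\ge2$, $(\mathbb E\|T[\mathrm{He}_j(\xi)]\|^p)^{1/p}\le\sqrt{j!}\,p^{j/2}\|T\|$.
- **(F2)** If $\gamma(G)\ge1/2$, then $\gamma\{z:\mathrm{dist}(z,G)^2>y\}\le e^{-y/2}$. For a fixed unit vector $v$, $\mathbb P(d\langle v,\theta\rangle^2>y)\le2e^{-y/2}$.
- **(F3)** $\mathrm{Ent}_\gamma(f^2)\le2\int\|\nabla f\|^2d\gamma$.
- **(F4)** For fixed vectors $x_i$ and independent uniform signs $\epsilon_i$, $\mathbb P(\|\sum\epsilon_ix_i\|^2>2t\sum\|x_i\|^2)\le2e^{-t}$.

Jensen's inequality also gives:

- **(F5)** If $\mathbb Ee^{\langle U,X\rangle}\le e^{s\|U\|^2/2}$ for all $U$, then $\|\mathbb E[X\mid\mathcal A]\|^2\le2s\log(1/\mathbb P(\mathcal A))$ for every event $\mathcal A$ of positive probability.

**Transcripts.** Condition on the protocol's randomness, so that it is deterministic. Write $\theta=z/\|z\|$ with $z\sim\gamma$, and put $\Phi=\lambda\theta^{\otimes k}$. Let $P_z$ be the law of the data given $z$, and let $Q$ be the law of one pure-noise tensor.

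One client's likelihood ratio is $h_\Phi(Y)=e^{\langle\Phi,Y\rangle-\|\Phi\|^2/2}$. Since $\mathbb E_Qh_\Phi^2\le e$, every event $\mathcal A$ about one client's tensor satisfies

$$P_z(\mathcal A)\le2\sqrt{Q(\mathcal A)}.\tag{7}$$

Let $\Omega_m$ and $\Pi_m$ be the broadcasts and the uplink messages through round $m$. Then $\Omega_1$ is constant and $\Omega_{m+1}$ is a function of $\Pi_m$. Each $\Omega_m$ takes at most $(2K+1)^D\le e^{DL}$ values.

For a fixed broadcast history $\omega$, the replies of client $i$ define a partition $\mathcal P_i(\omega)$ of its data space. Cutting off replies after $b$ bits changes no execution, so we may assume that this partition has at most $e^{bL}$ cells. Let $S_{i,m}$ be the cell of $\mathcal P_i(\Omega_m)$ containing $Y_i$, with $S_{i,0}$ the whole space.

The set of data producing a given $\Pi_m$ is the product of these cells. Hence the clients are independent given $(z,\Pi_m)$. Define

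$$a(S,z)=\mathbb E_z[Z\mid Y\in S],\qquad\Delta_{i,m}=a(S_{i,m},z)-a(S_{i,m-1},z),$$

$$A_m=\sum_{j\le m}\sum_i\Delta_{i,j}=\mathbb E_z\Big[\sum_iZ_i\,\Big|\,\Pi_m\Big].$$

Given $(z,\Pi_{m-1})$, the increments $\Delta_{i,m}$ are independent and centered.

For a function $V$ of the transcript, let $\varphi_V$ be the posterior density of $z$ given $V$, relative to $\gamma$. On $\{V=v\}$, it equals $P_z(V=v)/\mathbb P(V=v)$.

**Cells.** For a cell $S$, put $T_r=\mathbb E_Q[\mathrm{He}_r(Y)\mid S]/r!$, regarded as a tensor with $kr$ slots of dimension $d$. Then

$$p_S(\Phi):=\mathbb E_Q[h_\Phi\mid S]=1+\sum_{r\ge1}\langle T_r,\Phi^{\otimes r}\rangle,\qquad a(S,z)=\frac{\nabla p_S(\Phi)}{p_S(\Phi)}.\tag{8}$$

In Lemmas 1–3, fix $L^2\le q\le y\le d$, put $\rho=\max\{d^{-1/2},y/d\}$, and assume

$$L^{C_0}b\rho^k\le1\tag{9}$$

for a sufficiently large constant $C_0$. We use two properties of a cell.

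- $S$ is *$z$-typical* if $Q(S),P_z(S)\ge e^{-2bL}$, and the terms $r>L$ in (8) together contribute at most $e^{-L}$ in norm to each of $p_S(\Phi)$ and $\nabla p_S(\Phi)$.
- $S$ is *$\xi$-regular* if $\|T'[\mathrm{He}_j(\xi)]\|\le e\sqrt{j!}\,q^{j/2}\|T'\|$ whenever $T'$ is obtained from some $T_r$, $r\le L$, by tracing disjoint pairs of slots, and the contraction uses any $j$ of the remaining slots.

Finally, define two linear maps from order-$k$ tensors to $\mathbb R^d$, and a remainder size:

$$B_zT=\lambda d^{-k/2}\nabla_z\langle T,z^{\otimes k}\rangle,\qquad\bar B_u=\mathbb E_{\zeta\sim\gamma}B_{u+\zeta},\qquad R=b\,g(y)\frac qy+\frac{b^2\rho^{2k-1}}d.$$

**Lemma 1.** *If $\|u\|^2\le y$, then $\|\bar B_u\|^2\le C\lambda^2g(y)$. Suppose also that $z=\xi+u$, $d/2\le\|z\|^2\le2d$, and $S$ is $z$-typical. Then*
$$\|(B_z-\bar B_u)a(S,z)\|^2\le CbL/d.$$
*If $S$ is also $\xi$-regular, the left side is at most $L^C\lambda^2R$.*

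The next lemma chooses one shift $u$ for all clients, provided that the broadcasts have revealed little. Put

$$\delta_m=\mathbb P\big(\log\varphi_{\Omega_j}(z)>y/4\text{ for some }j\le m\big).$$

**Lemma 2.** *There are vectors $u_j=u_j(z,\Omega_j)$ with $\|u_j\|^2\le y$ such that, outside an event of probability $\delta_m+e^{-cL}$, for every $j\le m$ all cells $S_{i,j}$ are $z$-typical and*
$$\sum_i\|(B_z-\bar B_{u_j})\Delta_{i,j}\|^2\le\tau:=\frac{L^3bD}{qd}+L^CNR.$$

**Lemma 3.** *Take either $V=\Pi_m$ and $w=b$, or $V=\Omega_{m+1}$ and $w=\min\{b,D\}$. Then*
$$\mathbb E\big(\|\nabla\log\varphi_V(z)\|^2-J\big)_+\le d^C(\delta_m+e^{-cL}),$$
*where*
$$J=\frac{L^6bD}{qd}+L^CN\big(R+w\,g(y)\big).\tag{10}$$

The replacement of $b$ by $\min\{b,D\}$ for a broadcast is the source of the downlink barrier.

**Lemma 4.** *For every function $V$ of the transcript and every $J\ge1$,*
$$\mathbb P\big(\log\varphi_V(z)>40J\big)\le\mathbb E\big(\|\nabla\log\varphi_V(z)\|^2-J\big)_++6e^{-20J}.$$

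**Proof of Theorem 1.** The output is a function of $\Pi_K$. By (F2), for every $M>0$,

$$\mathbb P\big(d\langle\hat{\mathbf w},\theta\rangle^2>4M\big)\le\mathbb P\big(\log\varphi_{\Pi_K}(z)>M\big)+2e^{-M}.$$

Thus, whenever $\delta_K\le e^{-cL}$, Lemmas 3 and 4 give

$$d\langle\hat{\mathbf w},\theta\rangle^2\le160(J+L)\tag{11}$$

with probability $1-o(1)$, where $J$ is (10) with $w=b$.

*Part (a).* Choose

$$y=L^5\sqrt d,\qquad q=L^5\max\{1,\min\{D,d\}/\sqrt d\}.$$

Since $k\ge3$ and $b\le dL$, we have $b\rho^k\le L^{5k+1}/\sqrt d$, so (9) holds. Moreover,

$$\frac{L^6bD}{qd}\le\frac y{L^2},\qquad\frac{bq}y\le L\beta,\qquad g(y)=\frac{\rho^{k-1}}d\le L^{5k}d^{-(k+1)/2}.$$

Together with $b/\sqrt d\le\beta$, these give $R\le L^C\beta d^{-(k+1)/2}$.

For $V=\Omega_{m+1}$ we have $w\le\beta$. For a large enough $\Lambda_1$, the hypothesis of (a) therefore yields

$$J\le y/L^2+L^CN\beta\,d^{-(k+1)/2}\le y/160.$$

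Lemmas 3 and 4, applied at level $y/160$, now give $\delta_{m+1}\le d^C(\delta_m+e^{-cL})$. Since $\delta_1=0$ and $K\log d=o(L)$, it follows that $\delta_K\le e^{-cL/2}$.

For $w=b$, we have $J\le y+L^CNb\,d^{-(k+1)/2}$, and (11) proves (a).

*Part (b).* Choose $y=q=L^2D$. For a large enough $\Lambda_1$, the hypothesis gives $y\le d$ and (9). On $\{\Omega_j=\omega\}$, the posterior density is at most $1/\mathbb P(\Omega_j=\omega)$. Counting histories gives $\delta_K\le Ke^{DL-y/4}\le e^{-L}$.

We claim that $b\rho^{2k-1}/d\le L^Cg(D)$. If $D\ge\sqrt d$, this follows from $b\rho^k\le1$ and $\rho^{k-1}/d\le L^{2k}g(D)$. If $D<\sqrt d$, then

$$b\rho^{2k-1}/d\le L^Cd^{-k+1/2}\le L^Cd^{-k/2-1}\le L^Cg(D).$$

Hence $J\le L^5+L^CNb\,g(D)$, and (11) proves (b). ∎

### A. Proof of Lemma 1

By Wick's formula, $(\xi+u)^{\otimes p}$ is a sum of at most $(p+1)^p$ terms. Each term places $u$ in $i$ slots, $\mathrm{He}_j(\xi)$ in $j$ slots, and identity matrices on a pairing of the remaining slots. Tracing one pair increases a tensor's norm by at most a factor $\sqrt d$.

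The map $B_z$ is $\lambda d^{-k/2}$ times a sum of $k$ contractions with $z^{\otimes(k-1)}$. Its terms with $j=0$ sum to $\bar B_u$. In every term, $\ell=i+j+1$ has the parity of $k$. A term with $j=0$ has squared operator norm at most

$$\lambda^2d^{-k}d^{(k-\ell)/2}y^{\ell-1}\le\lambda^2g(y).$$

This proves the first claim.

Note that $g(y)\le\rho^{k-1}/d\le1/d$ and $\|B_z\|^2\le C\lambda^2/d$. By (F5) and typicality, $\|a(S,z)\|^2\le4bL$. This proves the second claim.

Now let $S$ be $\xi$-regular. Hölder's inequality and (F1), with exponent $2bL$, give $\|T_r\|\le e(2bL)^{r/2}$. For $r\le L$, each term of a contraction of $T_r$ with $z^{\otimes p}$ has norm at most

$$e\sqrt{j!}\;d^{(p-i-j)/4}\,y^{i/2}q^{j/2}\,\|T_r\|.\tag{12}$$

Only terms with $j\ge1$ occur in $B_z-\bar B_u$. Since $q\le y$,

$$\|(B_z-\bar B_u)T_1\|^2\le C\lambda^2bL\,g(y)\,q/y.\tag{13}$$

Summing (12) over all terms gives $\|T_r[z^{\otimes p}]\|\le L^{Cr}(d\rho)^{p/2}\|T_r\|$ for any $p$ slots. Put $\kappa=b\rho^k$, and let $U_r=rT_r[\Phi^{\otimes(r-1)}]$ be the $r$-th term of $\nabla p_S$. Using $\lambda\le1$ and $\|z\|^2\ge d/2$, we obtain

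$$|\langle T_r,\Phi^{\otimes r}\rangle|^2\le L^{Cr}\kappa^r,\qquad\|U_r\|^2\le L^{Cr}b\kappa^{r-1},\qquad\|B_zU_r\|^2\le L^{Cr}\lambda^2b\kappa^{r-1}\frac{\rho^{k-1}}d.$$

The last bound also holds for $\bar B_uU_r$, by the first claim.

By (9), these bounds decay geometrically in $r$. Thus $p_S(\Phi)\ge1/2$, and

$$\Big\|(B_z-\bar B_u)\sum_{r=2}^LU_r\Big\|^2\le L^C\lambda^2b^2\rho^{2k-1}/d.$$

The terms $r>L$ contribute squared norm at most $C\lambda^2e^{-2L}\le\lambda^2R$. Combining these estimates with (8) and (13) proves the lemma. ∎

### B. Proof of Lemma 2

*Typicality.* Fix $z$ and the data of every client except $i$. As $Y_i$ varies, the cells $S_{i,j}$ that actually occur form a partition. It has at most $e^{bL}$ parts, because the replies of client $i$ now determine the transcript.

Under either $Q$ or $P_z$, the cells of probability below $e^{-2bL}$ have total probability at most $e^{-L}$.

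Under $Q$, the Hermite tail $r>L$ of $h_\Phi$ and its gradient in $\Phi$ have second moments at most

$$d^k\sum_{r>L}r^2/r!\le e^{-4L}.$$

Conditioning on the partition does not increase these moments. Markov's inequality and (7) show that an atypical cell is a negligible event.

*Choice of the shift.* Regularity consists of at most $L(kL+1)^{kL}$ inequalities. For a fixed cell and $\xi\sim\gamma$, each fails with probability at most $e^{-q}$, by (F1). Since $q\ge L^2$, the cell is irregular with probability at most $e^{-q/2}/2$.

Fix a history $\omega$ through round $j$, and let $\omega^-$ omit its last broadcast. Call client $i$ *exceptional for $(\omega,\xi)$* if its cell in $\mathcal P_i(\omega)$ or in $\mathcal P_i(\omega^-)$ is not $\xi$-regular. Define

$$G(\omega)=\{\xi:\ Q(i\text{ is exceptional for }(\omega,\xi))\le e^{-q/4}\text{ for every }i\}.$$

This set is closed. By Fubini's theorem and Markov's inequality, $\gamma(G(\omega))\ge1-ne^{-q/4}\ge1/2$.

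Call $(z,\omega)$ *near* if $d/2\le\|z\|^2\le2d$ and $\mathrm{dist}(z,G(\omega))^2\le y$. In that case, choose a nearest point $\xi(z,\omega)\in G(\omega)$ measurably and set $u_j=z-\xi(z,\omega)$. Otherwise set $u_j=0$.

By (F2), the probability that $\varphi_{\Omega_j}(z)\le e^{y/4}$ and $\mathrm{dist}(z,G(\Omega_j))^2>y$ is at most $e^{-y/4}$. Hence all pairs $(z,\Omega_j)$ with $j\le m$ are near, except with probability $\delta_m+e^{-cL}$.

*Exceptional clients.* The server could tailor its broadcast to particular clients, so we bound their number uniformly over histories. Fix $z$ and a history $\omega$ such that $(z,\omega)$ is near.

Under $P_z$, the clients are exceptional for $(\omega,\xi(z,\omega))$ independently, each with probability at most $2e^{-q/8}$ by (7). At least $s$ of them are exceptional with probability at most

$$(2ne^{-q/8})^s\le e^{-qs/10}.$$

Take $s=\lceil20DL/q\rceil$ and sum over the at most $e^{DL}$ histories. Outside a negligible event, the realized history, if near, has at most $20DL/q$ exceptional clients.

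By Lemma 1, each exceptional client contributes at most $CbL/d$ to the sum in Lemma 2. Every other client contributes at most $L^C\lambda^2R$. ∎

### C. Proof of Lemma 3

For a random vector $W$, write $\Psi_t(W)=\mathbb E(\|W\|^2-t)_+$. By convexity, conditional expectation does not increase $\Psi_t$. The Cauchy–Schwarz inequality gives

$$\Psi_{p^2t}(W_1+\dots+W_p)\le p\sum_{j\le p}\Psi_t(W_j).\tag{14}$$

The vectors to which we apply $\Psi_t$ satisfy $\|W\|_{L^p}\le(dp)^C$ for all $p\ge2$. Indeed, $B_z$ is polynomial in $z$, $\bar B_{u_j}$ is bounded, and each $a(S_{i,j},z)$ is a conditional mean of a Gaussian. Truncating at $e(dL)^C$ therefore gives

$$\Psi_t(W)\le d^C\big(\mathbb P(\|W\|^2>t)+e^{-L/2}\big).\tag{15}$$

*The score.* Differentiating the Gaussian likelihood gives

$$\nabla\log\varphi_V(z)=\Big(\frac{\sqrt d}{\|z\|}\Big)^k(I-\theta\theta^\top)\,\mathbb E[B_zA_m\mid z,V].\tag{16}$$

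Its second moment given $z$ is at most $k^2nd^k/\|z\|^2$. The region $\|z\|^2<d/2$ thus contributes at most $e^{-cd}$. Elsewhere the prefactor has squared norm at most $2^k$.

Split

$$B_zA_m=\sum_{j\le m}(W_j+W_j'),\qquad W_j=\sum_i(B_z-\bar B_{u_j})\Delta_{i,j},\qquad W_j'=\bar B_{u_j}(A_j-A_{j-1}).$$

*The part that is small in total.* The shift $u_j$ is determined by $(z,\Pi_{j-1})$. Given this pair, the summands $X_i$ of $W_j$ are independent and centered. Let $(\tilde X_i)$ be a conditionally independent copy. The differences $X_i-\tilde X_i$ are conditionally independent and symmetric.

Lemma 2, applied to both copies, and (F4) show that $\|\sum_i(X_i-\tilde X_i)\|^2\le8L\tau$ except with probability $2\delta_m+e^{-cL}$. Averaging over the copy and using (15) gives

$$\Psi_{8L\tau}(W_j)\le d^C(\delta_m+e^{-cL}).\tag{17}$$

*The part that is small in every direction.* For typical cells, Lemma 1 and (F5) give $\sum_i\|\bar B_{u_j}\Delta_{i,j}\|^2\le CLNb\,g(y)$. The same symmetrization proves (17) for $W_j'$ at level $CL^2Nb\,g(y)$.

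If $V=\Omega_{m+1}$, there is a second bound. The pair $(z,V)$ determines $u_j$, so

$$\mathbb E[W_j'\mid z,V]=\bar B_{u_j}\,\mathbb E[A_j-A_{j-1}\mid z,V].$$

Given $z$, each $A_j$ is a conditional mean of a centered Gaussian tensor whose entries are independent with variance $n$. It therefore satisfies the hypothesis of (F5) with $s=n$.

The observed value of $V$ has $P_z$-probability at least $e^{-2DL}$, except with probability $e^{-L}$. When it does,

$$\|\mathbb E[W_j'\mid z,V]\|^2\le C\lambda^2g(y)\cdot nDL=CLND\,g(y).$$

By (15), in both cases of the lemma $\mathbb E[W_j'\mid z,V]$ satisfies (17) at level $CL^2Nw\,g(y)$.

Finally, apply (14) to the $2m$ conditional means and use (16). The resulting level is at most $CK^2(L\tau+L^2Nw\,g(y))$. Since $K=o(L)$, this is at most $J$. ∎

### D. Proof of Lemma 4

Fix a value of $V$ and write $\varphi=\varphi_V$. This is a smooth positive function of $z/\|z\|$. Its gradient is $O(1/\|z\|)$, so (F3) applies to the function $f$ below when $d\ge3$. Put

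$$M=20J,\qquad f^2=\min\{\varphi,\varphi^3e^{-4M}\},\qquad s=\int f^2d\gamma\le1,$$

$$\varepsilon=\int\varphi\,(\|\nabla\log\varphi\|^2-J)_+\,d\gamma.$$

Almost everywhere, $\|\nabla f\|\le\frac32f\|\nabla\log\varphi\|$. Since $s\log s\le0$, (F3) gives

$$\int f^2\log f^2\,d\gamma\le\tfrac92(Js+\varepsilon).$$

On $\{\varphi>e^{3M/2}\}$, we have $\log f^2\ge M/2$. On the complement, $f^2\le e^{-M}\varphi$, so $f^2$ has mass $s_0\le e^{-M}$ there. By Jensen's inequality, the complement contributes at least $s_0\log s_0\ge-Me^{-M}$ to the integral. Therefore

$$\tfrac M2(s-e^{-M})-Me^{-M}\le\tfrac92(Js+\varepsilon),$$

which gives $s\le\varepsilon+6e^{-M}$.

On $\{\log\varphi>2M\}$ we have $f^2=\varphi$, so the posterior mass of this set is at most $s$. Averaging over $V$ proves the lemma. ∎

### E. Proof of Theorem 2(ii)

*Resources.* Each client speaks at most once and sends at most $b$ bits. The broadcasts use at most $KD'\le D$ bits.

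If $K=1$, then $g(D)\le L^{4k}g(1)$, so $n_1\le L^CN^*/\lambda^2$.

If $K>1$, then $N^*\ge d^{k/2+1}/\min\{b,D\}$. For $D>\sqrt d$, this is the first term of (3). Otherwise $k$ is even, and the second term equals $d^{k/2+2}/(bD)$, which is at least as large. By (2) and (6), $n_m\le L^CN^*/\lambda^2$ for $m<K$. The same holds for $m=K$, because $y_K=D'$ and $g(D')\ge g(D)/(2K)^{k-1}$.

Hence $\sum_mn_m\le n$ for a suitable $\Lambda$.

*Accuracy.* By Gaussian concentration and $\theta=z/\|z\|$, the following hold with probability $1-o(1)$:

- $d\theta_1^2\ge1/L$ and $\|\theta\|_1\ge0.79\sqrt d$.
- For every $L^2\le s\le d$, we have $\sum_{j\le s}d\theta_j^2\le2s$, and at least $s/5$ indices $j\le s$ satisfy $d\theta_j^2\ge1$.

Fix such a $\theta$. We show by induction that $d\langle v_m,\theta\rangle^2\ge y_m/L$ for $m\le K$, outside a negligible event. This holds for $m=1$.

The clients of round $m$ are new, and their test tensors are orthonormal in $j$. Given the past, the $G_{ij}$ are therefore independent $\mathcal N(\mu\theta_j,1)$ variables, where

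$$\mu=\lambda d^{-(k-\ell)/4}\langle v_m,\theta\rangle^{\ell-1},\qquad\mu^2/d\ge\lambda^2g(y_m)/L^{k-1}.$$

By (6), $n_mb_m\ge s_m$, so $t_m\ge n_mb_m/(3s_m)$ and

$$t_m\mu^2/d\ge Ly_{m+1}/(3s_m).\tag{18}$$

Since $|\mu\theta_j|\le1$, each vote has mean at least $|\mu\theta_j|/2$ in the direction of $\mathrm{sign}(\mu\theta_j)$.

For odd $t$, the expected majority of $t$ independent signs with mean $x$ has derivative

$$t\binom{t-1}{(t-1)/2}\Big(\frac{1-x^2}4\Big)^{(t-1)/2}$$

in $x$. This is nonnegative, and it is at least $c\sqrt t$ for $0\le x\le1/(2\sqrt t)$. Hence

$$\mathrm{sign}(\mu\theta_j)\,\mathbb E\sigma_j\ge c\min\{1,\sqrt{t_m}\,|\mu\theta_j|\}.$$

By (18), this is at least $c\sqrt{y_{m+1}/s_m}$ on at least $s_m/5$ coordinates. It follows that

$$\mathrm{sign}(\mu)\,\mathbb E\big[\sqrt d\,\langle v_{m+1},\theta\rangle\big]\ge c\sqrt{y_{m+1}}.$$

The $\sigma_j$ are independent, so Hoeffding's inequality makes a deviation larger than $\sqrt L$ negligible. Since $y_{m+1}\ge L^2$, the induction step follows.

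In the last round, (18) gives $t_K\mu^2/d\ge L/3$. By Hoeffding's inequality, outside a negligible event, $\sigma_j=\mathrm{sign}(\mu\theta_j)$ for every $j$ with $\sqrt d\,|\theta_j|\ge0.01$. Thus $|\langle\hat{\mathbf w},\theta\rangle|\ge0.79-0.02=0.77$, whose square exceeds $1/2$. ∎
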